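# Quantifier-Free Interpolation for Arrays with Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interpolation for finite arrays of natural numbers with reads, writes, parameter-free pointwise Presburger maps and sums. This logic contains multisets with cardinality constraints. We show that it lacks quantifier-free interpolation, and that no diff-like operators with existential specifications in the logic restore the property. We then extend the logic by a one-sided threshold search and a family of probing operators. The extension has decidable quantifier-free satisfiability and general quantifier-free interpolation, with computable interpolants. In contrast, no extension over finite arrays has both decidable quantifier-free satisfiability and uniform interpolation.

## 1. Introduction

An interpolation-based model checker turns refutations of spurious error traces into candidate invariants. The candidates are passed back to the solver, so the assertion language should be decidable and closed under both Boolean operations and interpolation.

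For arrays, such languages are obtained by adding Skolem functions. Bruttomesso, Ghilardi and Ranise [BGR12] add a function diff that witnesses the disequality of two arrays. Raya and Ringeissen [RR26] use iterated diffs for pointwise relations, and quantifier elimination for cardinality constraints. They mention aggregation [RK24] as a further extension of these logics, but do not treat its interpolation.

This paper treats the basic aggregate, the sum. Sums express the conservation of balances, the load of a machine and the size of a multiset. They also leave little room for enlarging the language: once a formula can say that all nonzero entries equal a variable, it can define multiplication. We show that the language nevertheless has to be enlarged, and that this can be done without losing decidability.

**Related work.** Satisfiability for sums with parameter-free pointwise constraints is decidable [PK08, RK24]. Full combinatory array logic [dMB09] with sums is undecidable [HR25]. The interpolants of [KMZ06] for arrays and multisets may contain quantifiers. The quantifier-free results of [BGR12, GGKN22, RR26] do not cover sums, and the array property fragment is not closed under interpolation [HS19]. We know of no earlier decidable theory with sums and pointwise maps that has quantifier-free interpolation.

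We follow the amalgamation method of [BGR12, BGR14] and borrow three further ideas. Combining minimax with sampling comes from combinatorial geometry and learning theory [AK92, MY16]. Scaling a solution until nonlinear upper bounds become harmless is used for prequadratic constraints [GMWK02]. Splitting an inequality through a function of the shared data resembles the separation of tropical automata [CL20].

**Contributions.** Throughout, index sets are finite and unordered, and maps have no parameters.

- The logic of sums has an unsatisfiable pair with no quantifier-free interpolant, whatever operators with existential specifications in that logic are added (Theorem 4.1).
- An explicit extension $T^+$ has decidable quantifier-free satisfiability (Theorem 5.2) and general quantifier-free interpolation (Theorem 8.1). The inputs may themselves contain the new operators and uninterpreted symbols.
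- No extension with decidable quantifier-free satisfiability has uniform interpolation (Theorem 9.1).

**Paper organisation.** Sections 2 and 3 fix notation and define the theories. Section 4 explains why new operators are needed, and Section 5 proves decidability. Sections 6–8 establish interpolation through amalgamation. Section 9 treats uniform interpolation, and Section 10 concludes.

## 2. Preliminaries

A set or function is *Presburger* if it is definable without parameters in Presburger arithmetic. Presburger sets are effectively the finite unions of *linear sets* $b+\mathbb N\pi_1+\dots+\mathbb N\pi_k$, with base $b$ and periods $\pi_j$ [GS66]. Integers are treated as differences of natural numbers. Tuples are ordered coordinatewise, and their minima and maxima are taken coordinatewise.

**Fact 2.1** ([VC71]). Given $d$ and a rational $\delta>0$, one can compute $H$ with the following property. Take any probability distribution on a finite set, and any family of subsets of VC-dimension at most $d$. Then there is a sequence of $H$ elements in which the frequency of each member of the family differs from its probability by less than $\delta$.

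**Definition 2.2.** A theory has *general quantifier-free interpolation* if the following holds. Let $A,B$ be ground formulas, possibly with free constants, functions and predicates, such that $A\land B$ is unsatisfiable. Then there is a ground formula $\theta$ such that $A$ entails $\theta$, the formula $\theta\land B$ is unsatisfiable, and every free symbol of $\theta$ occurs in both $A$ and $B$. Allowing only free constants gives *quantifier-free interpolation*.

## 3. Theories of Arrays

The logic $T_{\rm sum}$ has sorts for indices, numbers and arrays. Its symbols are read $a[i]$, write, sum, and, for each Presburger function $f:\mathbb N^m\to\mathbb N$ with $m\ge0$, the symbols $f$ and $\mathrm{map}_f$. In a *standard model* the sorts are a finite nonempty set $I$, the set $\mathbb N$ and the set $\mathbb N^I$. Read and write are as usual, and
$$\mathrm{map}_f(\bar a)[i]=f(\bar a[i]),\qquad \mathrm{sum}(a)=\sum_{i\in I}a[i].$$
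We call $\bar a[i]$ a *row* of $\bar a$.

Characteristic functions express Presburger predicates, pointwise relations and cardinalities $|\{i\mid \varphi(\bar a[i])\}|$. A multiset is an array whose cardinality is its sum. Constant arrays are available for numerals, but not for variables.

An *operator* is a function symbol, or a tuple of function symbols with common arguments, together with a specification relating arguments and results. The specification must be satisfiable for all arguments in every standard model. As with diff, a standard model may interpret the operator in any way that meets it.

### The new operators

We say that $\bar a$ *reaches* $p\in\mathbb N^m$, written $\bar a\sqsupseteq p$, if $\bar a[i]\ge p$ for some $i$. The operator $\mathrm{find}(\bar a,p)$ returns such an index whenever one exists. Thus $\bar a\sqsupseteq p$ is expressed by $\bar a[\mathrm{find}(\bar a,p)]\ge p$. Iterated diffs can be simulated by applying find to a characteristic array and overwriting the indices already found with $0$.

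The second operator deals with thresholds that are local to one formula. A *claim* is a tuple $\gamma=(\alpha_1,\dots,\alpha_r,\kappa_1,\dots,\kappa_r)$ of points of $\mathbb N^m$. It is read as saying that $\bar a$ reaches every $\alpha_j$ and no $\kappa_j$. A point $p$ *refutes* $\gamma$ if either

- $\bar a\sqsupseteq p$ and $p\ge\kappa_j$ for some $j$, or
- $\bar a\not\sqsupseteq p$ and $p\le\alpha_j$ for some $j$.

**Lemma 3.1.** Given $m,r\ge1$, one can compute $H$ such that, for every $m$-tuple $\bar a$ of finite arrays and every set $\Gamma$ of claims, one of the following holds.

- **(P1)** There are points $p^1,\dots,p^H$ such that every claim in $\Gamma$ is refuted by one of them.
- **(P2)** There are $\gamma^1,\dots,\gamma^H\in\Gamma$ such that, for every $j$ and every $X\subseteq\{1,\dots,H\}$ with $|X|\ge H/(2r^2)$,
$$\bar a\sqsupseteq\min_{t\in X}\alpha_j^t\qquad\text{and}\qquad \bar a\not\sqsupseteq\max_{t\in X}\kappa_j^t .$$

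*Proof.* Assume $\Gamma\neq\emptyset$, since otherwise (P1) holds. Let $P$ consist of the rows of $\bar a$ and the minimal unreached points. It is finite by Dickson's lemma. Keep one claim for each subset of $P$ that occurs as the set of refuters of a claim in $\Gamma$.

Refutation depends only on coordinate comparisons and on whether the point is reached. Hence claims induce at most $(n+1)^{2rm}$ patterns on $n$ points, and points induce at most $2(rn+1)^m$ patterns on $n$ claims. Both VC-dimensions therefore have a bound computable from $m,r$. Take $H$ from Fact 2.1 with $\delta=1/(4r^2)$.

By the minimax theorem there are two cases. In the first, some distribution on $P$ refutes every claim with probability at least $\delta$, and Fact 2.1 gives (P1).

In the second, some distribution on claims is refuted by each point of $P$ with probability less than $\delta$. Fact 2.1 gives $H$ claims of which each point of $P$ refutes fewer than $H/(2r^2)$. If a minimum in (P2) were unreached, a minimal unreached point below it would refute all $\gamma^t$ with $t\in X$. If a maximum were reached, a row above it would do the same. So (P2) holds. ∎

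**Definition 3.2.** For each Presburger relation $\Gamma(\bar z,\gamma)$ between numbers and claims, the operator $\mathrm{probe}_\Gamma(\bar a,\bar z)$ returns $H$ points and $H$ claims. Its specification is that, for the set $\{\gamma\mid\Gamma(\bar z,\gamma)\}$, the points satisfy (P1) or the claims satisfy (P2). The theory $T^+$ is the universal theory of the standard models with find and all probes.

The specification of a probe is a Boolean combination of Presburger conditions and reach statements. For (P1), this is seen by distinguishing which of the $H$ points are reached.

Operators and free symbols can be removed from a ground formula by *Ackermann's reduction*: replace applications by fresh variables, add their specifications, and require equal arguments to give equal results. This preserves satisfiability, because a finite partial interpretation meeting the specifications extends to a total one. A ground formula is $T^+$-satisfiable exactly when it has a standard model.

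### A normal form

**Definition 3.3.** Let $\bar u$ be a tuple of $d$ arrays whose first member is the constant array $1$. A *description* consists of finitely many *named* indices, a tuple $w$ of numbers, a Presburger formula $\chi$, a Presburger set $\Phi\subseteq\{1\}\times\mathbb N^{d-1}$, and finitely many $d$-tuples of entries of $w$, called *thresholds*. It asserts that:

1. the named indices are distinct;
2. designated entries of $w$ equal the named rows and $\mathrm{sum}(\bar u)$, and $\chi(w)$ holds;
3. every unnamed row lies in $\Phi$ and is not $\ge$ any threshold.

**Lemma 3.4.** Over standard models, every Boolean combination of $T_{\rm sum}$-atoms and reach statements is equivalent to a computable finite disjunction of descriptions, up to existentially quantified auxiliary variables and identifications of index variables. If no reach statement occurs, no thresholds are needed.

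*Proof.* Introduce variables for subterms and pass to disjunctive normal form. Give each array disequality and each positive reach statement a fresh witnessing index. Distinguish cases on the equalities between index variables, and name them all.

The remaining array equations and negative reach statements are conditions on every row. Put their instances at named indices into $\chi$, together with all conditions on reads, sums and numbers. At unnamed indices, the equations for maps, writes and array equalities are parameter-free, and they define $\Phi$. Negative reach statements give thresholds, padded with zeros. ∎

A description can be strengthened in two ways that we use repeatedly. We can name another index, recording its row in $w$ and its instance of condition 3 in $\chi$. We can also fix a threshold to a tuple of numerals and absorb its condition into $\Phi$.

## 4. Motivating Example

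Job $i$ costs $a[i]$ on one machine and $b[i]$ on another. The loads must stay below $k$ and $l$. Consider
$$A:\ a[i]\ge k\land b[i]\ge l,\qquad\quad B:\ \sum_{x[j]=0}a[j]<k\ \land \sum_{x[j]\ne0}b[j]<l .$$
Both are quantifier-free $T_{\rm sum}$-formulas. Formula $A$ says that some job fits on neither machine, and $B$ says that $x$ is a feasible schedule. In $T^+$, the formula $(a,b)\sqsupseteq(k,l)$ is an interpolant.

**Theorem 4.1.** Extend $T_{\rm sum}$ by any family of operators whose specifications are existential $T_{\rm sum}$-formulas. Then $A,B$ have no quantifier-free interpolant.

This covers diff and iterated diffs for all pointwise Presburger relations.

*Proof.* Suppose $\theta(a,b,k,l)$ is an interpolant. Ackermann's reduction gives existential $T_{\rm sum}$-formulas $\theta^+$ and $\theta^-$, saying that $\theta$, respectively $\neg\theta$, holds for some interpretation of the operators. Then $\theta^+\lor\theta^-$ is valid, while $\theta^+\land B$ and $\theta^-\land A$ are unsatisfiable.

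Take $s^2$ jobs, each with costs $(s^2,s^4)$, and let $k=s^3$ and $l=s^5$. By Lemma 3.4, one threshold-free description, implying $\theta^+$ or implying $\theta^-$, holds for infinitely many $s$. It suffices to show that it is consistent with $A$ and also with $B$.

Write its set $\Phi$ as a finite union of linear sets. Assign each unnamed row to one of them, and express it as the base plus periods. Moving periods between rows assigned to the same linear set preserves the description.

Some linear set has $\Omega(s^2)$ rows. Move all their periods to one row. Its costs become $\Omega(s^4)$ and $\Omega(s^6)$, so $A$ holds for large $s$.

Now start again. In each linear set with at least two rows, move all periods with positive $a$-entry to a first row, and all other periods to a second row. Since $\mathrm{sum}(a)=s^4$, the first rows have total $b$-cost $O(s^4)<l$. Send them to the second machine. Every other row has $a$-cost $O(1)$, except for $O(1)$ untouched rows of cost $s^2$. Their total is $O(s^2)<k$, so $B$ holds. ∎

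**Example 4.2.** Adding find alone does not give interpolation either. We adapt an example of [HS19]. The formulas $a[i]=k\land b\not\sqsupseteq k$ and $b[j]=l\land a\not\sqsupseteq l$ share only $a,b$, and compare their maxima in opposite ways.

In an ultrapower of $\mathbb N$, choose $n,L,M$ divisible by all positive integers, with $n$, $L/n$ and $M/(nL)$ infinite. On indices $1,\dots,2n$, put $a[2t-1]=b[2t]=M+tL$, with all other entries zero. To satisfy the first formula, move $L$ units from the second largest entry of $a$ to the largest. To satisfy the second, do this to $b$ instead. Let find return the least suitable index, or $1$ if there is none.

Let $V$ be the rational span of $1,n,L,M,\mathrm{sum}(a)$. Each element of $V$ is below $M+tL$ for some finite $t$, or above $M+(n+1)L$. Every Presburger function into $\mathbb N$ is affine and nondecreasing on the numbers $M+tL$. Induction on terms over $a,b$ now shows the following in the two models. Number terms have the same value, lying in $V$. Index terms have the same finite value. Array terms are the same map of $(a,b)$, followed by the same writes of values in $V$ at finite indices. So no quantifier-free formula over $a,b$ distinguishes the models.

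## 5. Decidability

Let $G\subseteq\{1\}\times\mathbb N^{d-1}$ be Presburger, and let $\Lambda(G)$ be the group it generates. Write $G$ as a union of linear sets, and call their bases and nonzero periods *generators*. They generate $\Lambda(G)$. The cone they generate has the form
$$\{v\in\operatorname{span}G\mid\lambda(v)\ge0\text{ for all facet forms }\lambda\},$$
where the *facet forms* are finitely many computable integer linear forms, none identically zero on $G$. For $G=\emptyset$ there are none.

**Lemma 5.1.** Let $Z$ be a Presburger set, and let $t:Z\to\Lambda(G)$ and $c:Z\to\mathbb N$ be Presburger functions. Suppose that for every $K$ some point of $Z$ has $c\ge K$ and $\lambda(t)\ge K$ for all facet forms $\lambda$. Let $G_0\subseteq G$ be finite. Then at some point of $Z$, the vector $t$ is the sum of a finite multiset of rows from $G$ that contains $G_0$ and has all entries below $c$.

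*Proof.* The case $G=\emptyset$ is immediate. Otherwise add the members of $G_0$ to the representation of $G$ as linear sets without periods. This changes neither the group nor the cone.

Let $\tau$ be the minimum of $c$ and the values $\lambda(t)$. The graph of $(t,c,\tau)$ is a finite union of linear sets, and $\tau$ is unbounded above. Following a period that increases $\tau$, we obtain points $z_s\in Z$ with $\tau\ge s$ and $t=O(s)$.

Let $v$ be the sum of the generators, counted separately for each linear set. For a fixed small $\varepsilon>0$, the vector $t-\lfloor\varepsilon s\rfloor v$ lies in the cone. Write it as a nonnegative real combination of generators, and round the coefficients down. The remainder is a bounded element of $\Lambda(G)$, hence an integer combination of generators with bounded coefficients.

Thus $t$ is an integer combination in which every coefficient is at least $\varepsilon s-O(1)$. For large $s$ every coefficient is also $O(s)$, since the generators are nonzero and nonnegative.

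For each linear set, create as many rows as the coefficient of its base, and distribute each period as evenly as possible among them. All entries are then $O(1)$, which is below $c$ for large $s$. ∎

**Theorem 5.2.** Satisfiability in $T^+$ of ground formulas with free symbols is decidable.

*Proof.* By Ackermann's reduction and Lemma 3.4, it suffices to decide descriptions. Let $t(w)$ be the total minus the named rows. Let $Z$ consist of the pairs $(w,c)$ such that $\chi(w)$ holds, $t(w)\in\Lambda(\Phi)$, and every threshold has an entry at least $c$.

The hypothesis of Lemma 5.1, with $G=\Phi$, is a Presburger sentence. If it holds, the lemma supplies the unnamed rows, and the description is satisfiable.

Otherwise compute a $K$ for which it fails. In every solution, one of two things happens.

- Some threshold has all entries below $K$. Branch on its value and absorb it into $\Phi$.
- Some facet form has $\lambda(t)<K$. Then fewer than $K$ unnamed rows have $\lambda>0$. Branch on their number, name them, and replace $\Phi$ by $\Phi\cap\ker\lambda$.

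There are finitely many branches, possibly none. Each decreases the number of thresholds plus $\dim\operatorname{span}\Phi$, so the procedure terminates. ∎

## 6. Amalgamation implies quantifier-free interpolation

**Definition 6.1.** A universal theory has *strong amalgamation* if, whenever two models $\mathcal M_0,\mathcal M_1$ have a common substructure $\mathcal N$, they embed into a third model by embeddings that agree on $\mathcal N$ and whose images meet only in the image of $\mathcal N$.

**Proposition 6.2** ([BGR14]). A universal theory with strong amalgamation has general quantifier-free interpolation.

*Proof.* We recall the argument. Suppose $A,B$ have no interpolant. By compactness, $B$ has a model $\mathcal M_1$ satisfying all ground consequences of $A$ in the shared signature. By compactness again, $A$ has a model $\mathcal M_0$ satisfying the same shared ground formulas as $\mathcal M_1$.

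Identify the substructures generated by the shared signature, and strongly amalgamate the reducts without free symbols. Shared free symbols agree on the overlap, so all free symbols can be interpreted in the amalgam. It then satisfies $A\land B$. ∎

Call a structure *pseudofinite* if it satisfies every first-order sentence true in all standard models. Every model of $T^+$ embeds into such a structure, because each finite part of its diagram has a standard model.

## 7. Quantifier-free Interpolation

Fix pseudofinite $\mathcal M_0,\mathcal M_1$ whose intersection is a common substructure $\mathcal N$. Elements of $\mathcal N$ are *old*, and the others are *new*. A number is *infinite* if it is not the value of a numeral. Since $\mathcal N$ is closed under Presburger functions, a Presburger formula with old parameters that has a solution in either model has an old solution.

The proof separates finitely many exceptional rows from the rest. Probes make the exceptional rows of each side acceptable to the other, and Lemma 5.1 supplies the remaining rows.

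Relative to old arrays $\bar v$, call a claim in $\mathcal M_e$ *tenable* if no old point refutes it. Two claims are *compatible* if no $\alpha$-point of either is $\ge$ a $\kappa$-point of the other.

**Lemma 7.1.** Let $\gamma_0$ and $\gamma_1$ be tenable claims in $\mathcal M_0$ and $\mathcal M_1$, with the same $m,r$. Suppose $\mathcal M_0\models\Gamma(\bar z,\gamma_0)$, where $\Gamma$ is Presburger and $\bar z$ is old. Then some old claim satisfies $\Gamma(\bar z,\cdot)$ and is compatible with $\gamma_1$ in $\mathcal M_1$.

*Proof.* The results of $\mathrm{probe}_\Gamma(\bar v,\bar z)$ are old. Since $\gamma_0$ is tenable, (P1) fails. So (P2) holds, and being quantifier-free it holds in all three structures.

Suppose no $\gamma^t$ is compatible with $\gamma_1$. There are $2r^2$ comparisons that can witness incompatibility, so one of them works for a set $X$ of at least $H/(2r^2)$ values of $t$.

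If $\alpha_j^t$ is above a fixed $\kappa$-point of $\gamma_1$ for all $t\in X$, then $\min_{t\in X}\alpha_j^t$ is an old reached point refuting $\gamma_1$. If $\kappa_j^t$ is below a fixed $\alpha$-point of $\gamma_1$ for all $t\in X$, then $\max_{t\in X}\kappa_j^t$ is an old unreached point refuting $\gamma_1$. Both contradict tenability. ∎

The next lemma shows that one-sided thresholds survive the elimination of local entries. Its proof is integer Fourier–Motzkin elimination [Wil76], keeping track of signs.

**Lemma 7.2.** Let $U(a,k)$ be a Presburger relation on tuples of natural numbers that is upward closed in $k$. There are Presburger functions $F,\kappa_1,\dots,\kappa_r$ into some $\mathbb N^m$ such that
$$\neg U(a,k)\iff F(a)\ge\kappa_j(k)\text{ for some }j.$$

*Proof.* Call a formula *good* if it is a positive Boolean combination of congruences and inequalities $\ell\le c\cdot k$, where $c$ is a nonnegative integer vector and $\ell$ is an affine form not involving $k$. We have
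$$U(a,k)\iff\exists k'\,(0\le k'\le k\land U(a,k')),$$
and the matrix is good after quantifier elimination in $U(a,k')$.

Eliminating an existential integer variable $y$ other than $k$ preserves goodness. It suffices to treat a conjunction. After scaling by positive integers and a change of variable, $y$ has coefficient $0$ or $\pm1$ in each inequality. Distinguish cases on the residues of all variables modulo a common multiple of the moduli. In each case, $y$ has a fixed residue and bounds $L_i\le y\le R_j$. The least number of that residue which is at least $L_i$ is $L_i+e_i$, for a constant $e_i$. So $y$ exists exactly when $L_i+e_i\le R_j$ for all $i,j$. Up to a constant, each of these is a sum of two good inequalities.

Hence $\neg U$ is a positive combination of congruences and inequalities $\max(\ell(a),0)\ge c\cdot k+1$. A congruence is a disjunction of conditions $a\in X\land k\in Y$, each of which can be written $\mathbf 1_X(a)\ge2-\mathbf 1_Y(k)$. Pass to disjunctive normal form. Collect all left sides in $F$, and the right sides of the $j$-th disjunct in $\kappa_j$, padded with zeros. ∎

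**Theorem 7.3.** The theory $T^+$ has strong amalgamation.

*Proof.* It suffices to treat $\mathcal N,\mathcal M_0,\mathcal M_1$ as above.

**Step 1: reduction to a finite problem.** By compactness, it suffices to satisfy any finite set of equations $f(\bar s)=s'$ from the two diagrams by an injective assignment into a standard model.

Let $S_e\subseteq\mathcal M_e$ be a finite set containing the elements mentioned on side $e$, including all results of any probe mentioned. Enlarge these sets so that they have the same old elements, including an index and the constant array $1$. Let $\Delta_e$ be the conjunction of the equations on side $e$ and all disequalities within $S_e$, with each operator equation replaced by its specification.

It is enough to satisfy $\Delta_0\land\Delta_1$ so that the new elements of $S_1$ differ from the new elements of $S_0$. The assignment is then injective. Two operator equations from different sides can then have the same arguments only if these are old, in which case their results agree. So the operators can be interpreted as required.

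**Step 2: choice of descriptions.** The equivalences of Lemma 3.4 hold in pseudofinite structures. Choose a description true in $\mathcal M_e$ that implies $\Delta_e$, with data $w_e,\chi_e,\Phi_e$. Its arrays are $(\bar a,\bar x)$ on side 0 and $(\bar a,\bar y)$ on side 1, where $\bar a$ lists the old arrays of $S_e$. Absorb every threshold consisting of numerals, so that each remaining threshold has an infinite entry.

Call a Presburger set *cofinite* on side $e$ if it contains the rows at all but finitely many indices of $\mathcal M_e$. Replace $\Phi_0,\Phi_1$ by cofinite subsets for which
$$G=\{(a,x,y)\mid(a,x)\in\Phi_0,\ (a,y)\in\Phi_1\}$$
spans a space of least dimension.

We may assume that $\Phi_0$ and $\Phi_1$ have the same projection to the $a$-coordinates. Indeed, the number of indices with $\bar a[i]$ outside a given Presburger set is a term in $\bar a$. If it is finite on one side, it is finite on the other. So restricting both sets to the intersection of their projections preserves cofiniteness, and it does not change $G$.

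Name all indices whose rows lie outside $\Phi_e$. Name further old indices so that the named sets $J_0,J_1$ have the same old part $J$. Fix $q\ge\max(|J_0|,|J_1|)$.

**Step 3: splitting linear forms.** The group $\Lambda(G)$ is defined by finitely many conditions $\lambda\equiv0\pmod\mu$, where $\lambda$ is an integer linear form and $\mu=0$ means equality. Call these $\lambda$ *lattice forms*.

Write each facet or lattice form as $\lambda(a,x,y)=\lambda_0(a,x)+\lambda_1(y)$. We choose an integer-valued Presburger function $f(a)$, zero outside the common projection, and set
$$g_0(a,x)=\lambda_0(a,x)-f(a),\qquad g_1(a,y)=\lambda_1(y)+f(a).$$
Thus $\lambda=g_0+g_1$. These objects, and those defined from them below, depend on $\lambda$.

- For a facet form, let $f(a)=\min\{\lambda_0(a,x)\mid(a,x)\in\Phi_0\}$. The minimum exists because $\lambda\ge0$ on $G$. Then $g_e\ge0$ on $\Phi_e$ for both $e$.
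- For a lattice form, let $f(a)=\lambda_0(a,x)$ for the lexicographically least $x$ with $(a,x)\in\Phi_0$. Then $g_e\equiv0\pmod\mu$ on $\Phi_e$ for both $e$.

The number $s_f=\sum_i f(\bar a[i])$ is old and is the same on both sides. The sum $D_e$ of $g_e$ over the unnamed indices of side $e$ satisfies
$$\begin{aligned}
D_0&=\lambda_0(\mathrm{sum}\,\bar a,\mathrm{sum}\,\bar x)-s_f-\sum_{i\in J_0}g_0(\bar a[i],\bar x[i]),\\
D_1&=\lambda_1(\mathrm{sum}\,\bar y)+s_f-\sum_{i\in J_1}g_1(\bar a[i],\bar y[i]).
\end{aligned}$$
We regard $D_e$ as this Presburger function of $w_e$ and $s_f$.

For a facet form, let $n_e$ count the unnamed indices with $g_e>0$, and let $h_e$ be the sum of $\max(g_e-1,0)$ over the unnamed indices. Append these numbers to $w_e$. Then
$$D_e=h_e+n_e\ \text{ for facet forms},\qquad D_e\equiv0\ (\mathrm{mod}\ \mu)\ \text{ for lattice forms}.\tag{1}$$

For each facet form, $n_0$ or $n_1$ is infinite. Otherwise both sets $\Phi_e\cap\{g_e=0\}$ would be cofinite. Their joint set would lie in $G\cap\ker\lambda$, contradicting the minimality of the dimension.

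**Step 4: exchanging the named rows.** Call a row *light* for side $e$ if it lies in $\Phi_e$, is not above any threshold of that side, and satisfies $q\cdot\max(g_e-1,0)\le h_e$ for every facet form. For each form, fewer than $q$ unnamed indices violate the last condition. So all but finitely many indices of $\mathcal M_e$ have light rows.

Let $U_e(a,k_e)$ say that $a$ extends to a light row for side $e$, where $k_e$ lists the thresholds and the numbers $h_e$. This relation is upward closed in $k_e$. Lemma 7.2 gives functions $F_e$ and $\kappa^e_j$.

Form an old array $o$ from the constant array $1$ by writing $0$ at the finitely many old indices whose row fails to be light on some side. Consider the old arrays
$$\bar v=(o,\ \mathrm{map}_{F_0}(\bar a),\ \mathrm{map}_{F_1}(\bar a)).$$
Define claims $\gamma_e$ as follows.

- The $\alpha$-points are $\bar v[i]=(1,F_0(\bar a[i]),F_1(\bar a[i]))$ for $i\in J_e\setminus J$.
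- The $\kappa$-points are $(1,\kappa_j^0(k_0),0)$ on side 0, and $(1,0,\kappa_j^1(k_1))$ on side 1.

Pad both to a common length, using $0$ as an $\alpha$-point and $(2,0,0)$ as a $\kappa$-point.

Both claims are tenable. Their $\alpha$-points are reached, so no unreached point lies below one. An old reached point $p$ is reached at the old index $i=\mathrm{find}(\bar v,p)$. If $p$ were above a $\kappa$-point of $\gamma_e$, we would have $o[i]=1$ and $\neg U_e(\bar a[i],k_e)$, contrary to the choice of $o$.

Fix $K\in\mathbb N$. Consider the following Presburger conditions, with old parameters, on a tuple $w$ of the same length as $w_0$:

- $\chi_0(w)$ holds, and so do the relations (1) for side 0;
- $w$ agrees with $w_0$ wherever the entry of $w_0$ is old;
- $w$ is at least $K$ wherever the entry of $w_0$ is infinite.

The tuple $w_0$ satisfies them, and $\gamma_0$ is a Presburger function of $w_0$. Apply Lemma 7.1 to the set of claims arising from such tuples. We obtain an old tuple $w'$ satisfying the conditions, whose claim is compatible with $\gamma_1$. Primes will denote values read from $w'$. From now on, all numbers lie in $\mathcal M_1$.

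Compatibility gives $U_0(\bar a[j],k_0')$ for $j\in J_1\setminus J$, and $U_1(\bar a[i]',k_1)$ for $i\in J_0\setminus J$. Choose witnesses $\xi_j$ and $\eta_i$, and form the *joint named rows*
$$\begin{array}{ll}
(\bar a[i],\ \bar x[i]',\ \bar y[i])&\text{for }i\in J,\\
(\bar a[i]',\ \bar x[i]',\ \eta_i)&\text{for }i\in J_0\setminus J,\\
(\bar a[j],\ \xi_j,\ \bar y[j])&\text{for }j\in J_1\setminus J.
\end{array}$$

**Step 5: the remaining total.** Let $t$ be $(\mathrm{sum}\,\bar a,(\mathrm{sum}\,\bar x)',\mathrm{sum}\,\bar y)$ minus the joint named rows. For each facet or lattice form, the two occurrences of $s_f$ cancel, and
$$\lambda(t)=D_0(w')+D_1(w_1)-\sum_{j\in J_1\setminus J}g_0(\bar a[j],\xi_j)-\sum_{i\in J_0\setminus J}g_1(\bar a[i]',\eta_i).$$

For a lattice form, every term vanishes modulo $\mu$. Hence $t$ satisfies the formula defining $\Lambda(G)$.

For a facet form, lightness bounds the two sums by $h_0'+q$ and $h_1+q$. Since $n_0$ or $n_1$ is infinite, (1) gives
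$$\lambda(t)\ge n_0'+n_1-2q\ge K-2q.\tag{2}$$

**Step 6: keeping new elements apart.** New numbers of $S_1$ differ from all entries of $w'$, since those are old. New indices from the two sides have separate joint rows.

Let $x\in S_0$ and $y\in S_1$ be new arrays. If their coordinates differ in some row of $G$, put one such row into a finite set $G_0$.

Otherwise a single Presburger function $\varphi(a)$ gives the $x$-coordinate on $\Phi_0$ and the $y$-coordinate on $\Phi_1$. So $y$ agrees with $\mathrm{map}_\varphi(\bar a)$ outside $J_1$. Being new, $y$ cannot be obtained from that array by writing old numbers at old indices. This leaves two cases.

- For some $j\in J_1\setminus J$ we have $y[j]\ne\varphi(\bar a[j])$. The latter is the $x$-coordinate of $\xi_j$.
- For some $i\in J$ the number $y[i]$ is new, and so differs from $x[i]'$.

In either case a joint named row separates $x$ from $y$.

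**Step 7: a standard model.** Regard $w',w_1,\xi_j,\eta_i$ as variables, and add a variable $c$. Let $Z$ be the Presburger set defined by these conditions:

- $\chi_0(w')$ and $\chi_1(w_1)$ hold;
- the two tuples agree on the old numbers of $S_e$, on $\mathrm{sum}\,\bar a$, and on $\bar a[i]$ for $i\in J$;
- each joint row named on only one side satisfies condition 3 of the other side's description;
- the new numbers of $S_1$ differ from the numbers of $S_0$;
- each pair $x,y$ of Step 6 not separated by $G_0$ is separated by a joint named row;
- $t\in\Lambda(G)$, and every threshold has an entry at least $c$.

This definition has no parameters and does not depend on $K$. For every $K$, we have found a solution in $\mathcal M_1$ satisfying $c=K$ and (2). The numbers of $\mathcal M_1$ form a model of Presburger arithmetic, so such a solution also exists in $\mathbb N$.

Lemma 5.1 gives a point of $Z$ at which $t$ is a sum of rows from $G$, including $G_0$, with all entries below $c$. None of these rows is above a threshold. Together with the joint named rows, they form finite arrays satisfying both descriptions and all required disequalities. By Step 1, this proves the theorem. ∎

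## 8. General Interpolation Properties

**Theorem 8.1.** The theory $T^+$ has general quantifier-free interpolation, and interpolants can be computed.

*Proof.* Existence follows from Theorem 7.3 and Proposition 6.2. To compute an interpolant, enumerate the ground formulas over the signature of $T^+$ and the shared free symbols. Test both interpolation conditions using Theorem 5.2. ∎

In particular, every unsatisfiable pair of quantifier-free multiset formulas with cardinality constraints has an interpolant in $T^+$. That interpolant can be negated and used in further satisfiability and interpolation queries.

## 9. Uniform Interpolation Properties

A *cover* of an existential formula is a quantifier-free consequence, in the same free variables, that entails all its quantifier-free consequences. Uniform interpolation requires every existential formula to have a cover.

By an *extension* of $T_{\rm sum}$ we mean any class of expansions of standard models that contains an expansion of each standard model. No restriction is placed on the added symbols.

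**Theorem 9.1.** Every extension of $T_{\rm sum}$ with uniform interpolation has undecidable quantifier-free satisfiability.

*Proof.* Let $\theta(a)$ be a cover of $\exists i,j\,(0<a[i]<a[j])$. For every numeral $v$, the statement that some entry lies outside $\{0,v\}$ is a quantifier-free consequence of this formula. So $\theta$ entails all these statements. It follows that $\neg\theta(a)$ holds exactly when all nonzero entries of $a$ are equal.

For positive $x,y$ and a large enough index set, $z=xy$ holds exactly when there are $a,i$ with
$$\neg\theta(a)\ \land\ a[i]=x\ \land\ |\{j\mid a[j]\ne0\}|=y\ \land\ \mathrm{sum}(a)=z.$$
Using one array for each product reduces Hilbert's tenth problem over the positive integers to quantifier-free satisfiability. That problem is undecidable [Mat70]. ∎

The same encoding explains why maps have no parameters. With a constant array of variable value $x$, one can say directly that all entries lie in $\{0,x\}$.

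## 10. Conclusion

Skolemising existential statements of the logic does not give interpolation for arrays with sums. One-sided threshold search together with probes does give it, and satisfiability remains decidable. Uniform interpolation cannot be obtained in any decidable extension.

Our interpolation procedure is an enumeration, and we give no bound on the size of interpolants. It remains open whether a simpler family can replace the probes, and whether the result extends to the ordering constraints of [RK24].

## References

- [AK92] N. Alon, D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner (p,q)-problem. *Adv. Math.* 96, 1992.
- [BGR12] R. Bruttomesso, S. Ghilardi, S. Ranise. Quantifier-free interpolation of a theory of arrays. *LMCS* 8(2), 2012.
- [BGR14] R. Bruttomesso, S. Ghilardi, S. Ranise. Quantifier-free interpolation in combinations of equality interpolating theories. *ACM TOCL* 15(1), 2014.
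- [CL20] T. Colcombet, S. Lombardy. Unambiguous separators for tropical tree automata. STACS 2020.
- [dMB09] L. de Moura, N. Bjørner. Generalized, efficient array decision procedures. FMCAD 2009.
- [GGKN22] S. Ghilardi, A. Gianola, D. Kapur, C. Naso. General interpolation and strong amalgamation for contiguous arrays. arXiv:2204.11771.
- [GMWK02] R. Givan, D. McAllester, C. Witty, D. Kozen. Tarskian set constraints. *Inf. Comput.* 174, 2002.
- [GS66] S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
- [HR25] R. Herrmann, P. Rümmer. What's decidable about arrays with sums? CADE 2025.
- [HS19] J. Hoenicke, T. Schindler. Interpolation and the array property fragment. arXiv:1904.11381.
- [KMZ06] D. Kapur, R. Majumdar, C. Zarba. Interpolation for data structures. FSE 2006.
- [Mat70] Yu. Matiyasevich. Enumerable sets are Diophantine. *Dokl. Akad. Nauk SSSR* 191, 1970.
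- [MY16] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM* 63, 2016.
- [PK08] R. Piskac, V. Kunčak. Decision procedures for multisets with cardinality constraints. VMCAI 2008.
- [RK24] R. Raya, V. Kunčak. Succinct ordering and aggregation constraints in algebraic array theories. *J. Log. Algebr. Methods Program.*, 2024.
- [RR26] R. Raya, C. Ringeissen. Towards quantifier-free interpolation in array languages with unbounded data specifications. arXiv:2607.05126.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
- [Wil76] H. P. Williams. Fourier–Motzkin elimination extension to integer programming problems. *J. Combin. Theory A* 21, 1976.
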